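# A one-step estimate for algorithms for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yao, Liou and Zhu proved the strong convergence of an implicit and an explicit algorithm to a common solution of a system of variational inequalities and a fixed point problem in Hilbert space. They assume that the operators are inverse strongly monotone with suitable step sizes, that the fixed point mapping is nonexpansive, and that a common solution exists. We give a short, self-contained proof of both theorems under their hypotheses. The two theorems are read off from one inequality for a single step, and no lemma on recursive sequences is used.

*Keywords:* Variational inequality, inverse strongly monotone mapping, nonexpansive mapping, viscosity approximation, minimum norm.

*2020 MSC:* 47H05, 47H09, 47J25.

## 1. Introduction

Browder [4] and Halpern [7] showed that a fixed point of a nonexpansive mapping in Hilbert space can be approximated in norm by adding a vanishing pull toward a given point. Moudafi [11] replaced that point by a contraction. This paper simplifies the convergence proofs of two algorithms of this kind for variational inequalities.

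Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $Fix(A)$ for the fixed point set of a mapping $A$.

**Definition 1.1.** For $\zeta>0$, we say that $F:C\to H$ is *$\zeta$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2$ for all $x,y\in C$.

**Definition 1.2.** A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0\le\kappa<1$.

Given $F,G:C\to H$ and $\eta,\xi>0$, Ceng, Wang and Yao [6] studied the problem of finding $x^*,y^*\in C$ with

$$
\begin{cases}
\langle \eta Fy^*+x^*-y^*,\,x-x^*\rangle\ge0, & \forall x\in C,\\
\langle \xi Gx^*+y^*-x^*,\,x-y^*\rangle\ge0, & \forall x\in C.
\end{cases}\tag{SVI}
$$

Let $\Omega$ be the set of first components $x^*$ of solutions, and put

$$U=P_C(I-\eta F)P_C(I-\xi G).$$

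For inverse strongly monotone $F,G$ and nonexpansive $N:C\to C$, they approximated a point of $Fix(N)\cap\Omega$ by the scheme

$$x_{n+1}=\zeta_nu+\beta_nx_n+\gamma_nNUx_n. \tag{1.1}$$

A short proof of their theorem was given in [12]. Later, Liu, Yao, Liou and Zhu [8] placed a contraction $R:C\to H$ inside $N$. With

$$T_tx=NP_C[tRx+(1-t)Ux],\qquad 0\le t\le 1, \tag{1.2}$$

their algorithms are $x_t=T_tx_t$ and $x_{n+1}=\delta_nx_n+(1-\delta_n)T_{\zeta_n}x_n$. The two convergence proofs in [8] are separate. Each bounds the iterates, shows that several residuals vanish, and then identifies the limit. The second also uses the sequence lemmas of Suzuki [14] and Xu [15]. May [10] likewise treats a related pair of schemes by two separate arguments.

The shortest earlier approach we know to explicit schemes of this type is due to Maingé [9]. His idea is that an iterate is almost a fixed point whenever its distance to the solution fails to decrease. Saejung and Yotkaew [13] packaged this idea as a lemma on real sequences; see also Aoyama and Kohsaka [2] and, for a recent variant, Barros et al. [3, Lemma 3.1]. This approach avoids Suzuki's lemma. It still bounds the orbit, derives recursive inequalities, and applies a lemma that selects suitable indices, and the implicit scheme is left to be treated separately. Other short proofs, such as those of Aoyama [1], reduce the problem to a general strong convergence theorem.

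Our purpose is to remove these stages. We apply Maingé's idea to arbitrary points of $C$ instead of the terms of an orbit. The result is Lemma 3.1: when $t$ is small relative to the averaging parameter, one step from any point either lands in a prescribed ball about the solution or reduces the distance to it by an explicit factor. Theorems 3.1 and 3.2 of [8] then follow in a few lines each, without first proving that the iterates are bounded or asymptotically regular. A related uniform decrease, of the distance to the fixed point set, appears as the "quasi-shrinking" hypothesis of Yamada and Ogura [16]. No such hypothesis is made here.

## 2. Preliminaries

We take three textbook facts for granted. The first is Banach's contraction principle. The second is that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The third is that, for $x\in H$ and $z\in K$,

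$$z=P_Kx\iff\langle x-z,y-z\rangle\le0\quad\forall y\in K. \tag{2.1}$$

Adding two instances of (2.1) gives $\langle (x-y)-(P_Kx-P_Ky),P_Kx-P_Ky\rangle\ge0$, and hence

$$\|P_Kx-P_Ky\|^2+\|(x-y)-(P_Kx-P_Ky)\|^2\le\|x-y\|^2. \tag{2.2}$$

The next two lemmas are known, and we prove them to keep the paper self-contained. The first combines the fixed point formulation of [6] with the usual argument for compositions of strongly nonexpansive mappings (Bruck and Reich [5]). The second contains Browder's demiclosedness principle.

**Lemma 2.1.** *Let $F$ and $G$ be $\zeta$- and $\delta$-inverse strongly monotone, respectively, and let $0<\eta<2\zeta$ and $0<\xi<2\delta$. Then $\Omega=Fix(U)$, and there is $\alpha>0$ such that*

$$\|Ux-Uy\|^2+\alpha\|(x-y)-(Ux-Uy)\|^2\le\|x-y\|^2,\qquad x,y\in C. \tag{2.3}$$

*In particular, $U$ is nonexpansive.*

*Proof.* By (2.1), the system (SVI) says that $x^*=P_C(y^*-\eta Fy^*)$ and $y^*=P_C(x^*-\xi Gx^*)$. Thus $\Omega=Fix(U)$.

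Each of the four factors of $U$ satisfies the analogue of (2.3) with the constant $\beta=\min\{1,\,2\zeta/\eta-1,\,2\delta/\xi-1\}>0$. For $P_C$ this follows from (2.2). For $I-\eta F$ and $I-\xi G$, expand the square and use Definition 1.1. Let $d_0=x-y,\ d_1,\dots,d_4=Ux-Uy$ be the differences obtained by applying the factors in turn to $x$ and $y$. Then

$$\|d_0\|^2-\|d_4\|^2\ge\beta\sum_{i=1}^4\|d_{i-1}-d_i\|^2\ge\frac\beta4\|d_0-d_4\|^2. \qquad\square$$

**Lemma 2.2.** *Let $A:C\to C$ be nonexpansive. Then $Fix(A)$ is closed and convex. If a bounded sequence $\{x_k\}\subset C$ converges weakly to $z\in C$ and $x_k-Ax_k\to0$, then $Az=z$.*

*Proof.* For $y\in C$, the function $h_y(x)=\|x-Ay\|^2-\|x-y\|^2$ is continuous and affine in $x$, and $h_y(y)=\|y-Ay\|^2$. Hence $Fix(A)=\{x\in C:h_y(x)\le0\ \forall y\in C\}$, which is closed and convex. Moreover, $\|x_k-Az\|\le\|x_k-Ax_k\|+\|x_k-z\|$, so $\|z-Az\|^2=\lim_k h_z(x_k)\le0$. $\square$

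## 3. Main results

In this section the standing assumptions are those of [8]:

- $F,G,\eta,\xi$ are as in Lemma 2.1;
- $N:C\to C$ is nonexpansive and $R:C\to H$ is a $\kappa$-contraction;
- $\Gamma:=Fix(N)\cap\Omega\ne\emptyset$.

By Lemmas 2.1 and 2.2, $\Gamma=Fix(N)\cap Fix(U)$ is closed and convex. Let $x^*$ be the fixed point of the contraction $P_\Gamma R:\Gamma\to\Gamma$. By (2.1), it is the unique solution of

$$x^*\in\Gamma,\qquad\langle (I-R)x^*,z-x^*\rangle\ge0\quad\forall z\in\Gamma. \tag{3.1}$$

If $R=0$, then $x^*=P_\Gamma0$ is the element of $\Gamma$ of minimum norm.

Put $c=(1-\kappa)/2$, and let $T_t$ be given by (1.2). Both theorems rest on the following estimate.

**Lemma 3.1.** *For every $\varepsilon>0$ there is $\tau\in(0,1]$ such that*

$$\|sx+(1-s)T_tx-x^*\|\le\max\big\{\varepsilon,\ [1-c(1-s)t]\,\|x-x^*\|\big\} \tag{3.2}$$

*for all $x\in C$, $s\in[0,1]$ and $0\le t\le\tau s$.*

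*Proof.* We may assume that $x^*=0$, after replacing $C$ by $C-x^*$ and each mapping $A\in\{P_C,N,U,R\}$ by $A(\cdot+x^*)-x^*$. This preserves (1.2), (2.3) and all Lipschitz constants. Now $P_C$, $N$ and $U$ fix $0$. With $a=R0$, inequality (3.1) says that $\langle a,z\rangle\le0$ for all $z\in\Gamma$.

Suppose the lemma is false for some $\varepsilon>0$. For each $k\ge1$, choose a counterexample $(x_k,s_k,t_k)$ for $\tau=1/k$. We omit the index $k$; all limits and $O$-terms refer to $k\to\infty$. Set

$$w=tRx+(1-t)Ux,\qquad u=NP_Cw,\qquad v=sx+(1-s)u.$$

Then $\|u\|\le\|w\|$, and the failure of (3.2) means that

$$\|v\|>\varepsilon\quad\text{and}\quad\|v\|>[1-c(1-s)t]\,\|x\|. \tag{3.3}$$

First, since $\|v\|\le s\|x\|+(1-s)\|w\|$, (3.3) forces $s<1$ and $\|w\|>(1-ct)\|x\|$. On the other hand,

$$\|w-ta\|\le t\kappa\|x\|+(1-t)\|x\|=(1-2ct)\|x\|.$$

The Cauchy–Schwarz inequality therefore gives

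$$t\langle a,w\rangle\ge\|w\|\big(\|w\|-\|w-ta\|\big)>ct\,\|x\|\,\|w\|.$$

Hence $t>0$, so also $s>0$, and

$$c\,\|x\|\,\|w\|<\langle a,w\rangle. \tag{3.4}$$

In particular, $\|x\|\le\|a\|/c$. Thus $Rx$ and $Ux$ are bounded, and $\|w-Ux\|=O(t)$.

Next, squaring the second inequality in (3.3) gives

$$[1-2c(1-s)t]\,\|x\|^2\le\|v\|^2=s\|x\|^2+(1-s)\|u\|^2-s(1-s)\|x-u\|^2.$$

Subtract $s\|x\|^2$, divide by $1-s$, and use (2.3) with $y=0$:

$$
\begin{aligned}
(1-2ct)\|x\|^2+s\|x-u\|^2&\le\|u\|^2\le\|w\|^2=\|Ux\|^2+O(t)\\
&\le\|x\|^2-\alpha\|x-Ux\|^2+O(t).
\end{aligned}
$$

So $s\|x-u\|^2+\alpha\|x-Ux\|^2=O(t)$. Since $t\le t/s\le1/k$, both $x-u$ and $x-Ux$ tend to $0$, and hence so do $x-v$ and $x-w$. As $\|u-Nx\|\le\|w-x\|$, we also have $x-Nx\to0$.

Finally, pass to a subsequence along which $x$, and therefore $w$, converges weakly to some $z\in C$. Lemma 2.2, applied to $N$ and $U$, gives $z\in\Gamma$. Since $\|v\|>\varepsilon$, we have $\liminf\|x\|\,\|w\|\ge\varepsilon^2$. Then (3.4) yields

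$$0<c\varepsilon^2\le\langle a,z\rangle\le0,$$

a contradiction. $\square$

We begin with the implicit algorithm. For $t\in(0,1)$, the mapping $T_t:C\to C$ is a $(1-2ct)$-contraction. Its fixed point is the unique $x_t\in C$ satisfying

$$
\begin{cases}
z_t=P_C(x_t-\xi Gx_t),\\
y_t=P_C(z_t-\eta Fz_t),\\
x_t=NP_C[tRx_t+(1-t)y_t].
\end{cases}\tag{3.5}
$$

**Theorem 3.2** ([8, Theorem 3.1])**.** *Under the standing assumptions, the net $\{x_t\}$ given by (3.5) converges in norm, as $t\to0^+$, to the solution $x^*$ of (3.1). For $R=0$, the limit is the element of $\Gamma$ of minimum norm.*

*Proof.* Given $\varepsilon>0$, take $\tau$ from Lemma 3.1 and let $0<t\le\tau/2$. Since $T_tx_t=x_t$, inequality (3.2) with $s=1/2$ reads

$$\|x_t-x^*\|\le\max\{\varepsilon,\ (1-ct/2)\|x_t-x^*\|\}.$$

This forces $\|x_t-x^*\|\le\varepsilon$. $\square$

We now turn to the explicit algorithm.

**Theorem 3.3** ([8, Theorem 3.2])**.** *Under the standing assumptions, let $x_0\in C$ and*

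$$
\begin{cases}
z_n=P_C(x_n-\xi Gx_n),\\
y_n=P_C(z_n-\eta Fz_n),\\
x_{n+1}=\delta_nx_n+(1-\delta_n)NP_C[\zeta_nRx_n+(1-\zeta_n)y_n],\quad n\ge0,
\end{cases}\tag{3.6}
$$

*where $\zeta_n,\delta_n\in[0,1]$ satisfy*

(i) $\zeta_n\to0$ *and* $\sum_n\zeta_n=\infty$;

(ii) $0<\liminf_n\delta_n\le\limsup_n\delta_n<1$.

*Then $\{x_n\}$ converges in norm to the solution $x^*$ of (3.1). For $R=0$, the limit is the element of $\Gamma$ of minimum norm.*

*Proof.* Conditions (i) and (ii) imply

$$\zeta_n=o(\delta_n)\quad\text{and}\quad\sum_n(1-\delta_n)\zeta_n=\infty. \tag{3.7}$$

Given $\varepsilon>0$, take $\tau$ from Lemma 3.1 and choose $m$ with $\zeta_n\le\tau\delta_n$ for all $n\ge m$. Iterating (3.2) with $s=\delta_n$ and $t=\zeta_n$ gives

$$\|x_n-x^*\|\le\max\Big\{\varepsilon,\ \|x_m-x^*\|\prod_{j=m}^{n-1}[1-c(1-\delta_j)\zeta_j]\Big\},\qquad n\ge m.$$

The product tends to $0$ by (3.7). Hence $\|x_n-x^*\|\le\varepsilon$ for all large $n$. $\square$

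**Remark 3.4.** The proof uses (i) and (ii) only through (3.7). Theorem 3.3 therefore holds under this weaker condition, which allows $\delta_n$ to approach $0$ or $1$. Since $\tau$ is obtained by contradiction, the argument gives no rate of convergence.
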